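# The covert and secret key capacity of binary-input classical-quantum channels with independent innocent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert and secret key expansion over a known, finite-dimensional, binary-input classical-quantum channel. The adversary is passive, and her two output states are distinct and have finite relative entropy. When the outputs of the receiver and the adversary are independent in the absence of transmission, we determine the capacity. It equals the covert communication capacity with an unlimited pre-shared key, yet it is achieved with no pre-shared key and two public messages. The converse allows arbitrary two-way discussion. The formula can exceed the lower bounds of Tahmasbi and Bloch by an unbounded factor. We also determine the capacity when the noises are independent only given a common classical state. For arbitrary correlations we give a multi-letter lower bound, which shows that the capacity is continuous at every channel with independent full-rank noise. The main tool is a secret interleaving that lets the receiver measure blocks of pulses collectively, at no first-order cost in covertness.

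## I. Introduction

A covert protocol hides the fact that a transmission takes place. Over most noisy channels this limits the payload of $T$ channel uses to order $\sqrt T$ [2], and the optimal constant is known for classical-quantum (cq) channels [3,4]. Covert codes generally consume secret key, so it matters whether key can itself be produced covertly. Early covert key distribution protocols spent more key than they produced [5].

Tahmasbi and Bloch [1] showed that a net gain is possible, and defined the covert and secret key capacity $C_{\rm qck}$. Let $\sigma_x$ and $\omega_x$ be the states of the receiver Bob and the adversary Eve for the input $x\in\{0,1\}$, where $0$ means silence. Let $\tilde\sigma_x$ be Bob's state after a measurement in a fixed basis. Theorem 1 of [1] gives the forward reconciliation bound

$$C_{\rm qck}\ge\sqrt{\frac{2}{\chi_2(\omega_1\|\omega_0)}}\,\big(D(\tilde\sigma_1\|\tilde\sigma_0)-D(\omega_1\|\omega_0)\big).\tag{1}$$

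If Bob's outcome is independent of Eve's system when $x=0$, it also gives a reverse reconciliation bound, whose three terms combine to

$$C_{\rm qck}\ge\sqrt{\frac{2}{\chi_2(\omega_1\|\omega_0)}}\;D(\tilde\sigma_1\|\tilde\sigma_0).\tag{2}$$

For classical channels whose outputs are independent under both inputs, (2) is tight [6]. For quantum channels, Kimelfeld, Bash, and Pereg [7] obtained the throughput $\sqrt{2/\eta}\,[D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)]_+$ without public discussion, where $\eta\le\chi_2$ is defined in (5). Thus the known protocols either pay for Eve's relative entropy or give up Bob's collective measurements. In addition, the reverse protocol of [1] requires independent noise [8, Remark 2].

We show that both losses can be avoided at once. Under the assumptions of Section III, if the joint output for $x=0$ is $\sigma_0\otimes\omega_0$, then

$$C_{\rm qck}=\sqrt{2/\eta}\;D(\sigma_1\|\sigma_0).$$

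Section IV presents this result. Section V extends it to conditionally independent noise and shows that it is stable under small arbitrary correlations.

Several ingredients are borrowed. Repeating a pulse and applying a Stein test is the method used for capacity per unit cost [9,10]. Adding a codeword to one's observation and publishing the sum is due to Maurer [11]. Our converse adapts the conditional and intrinsic information bounds of [11–13]. Secret pulse positions appear in [5,8]. Our contribution is to make block measurements compatible with reverse reconciliation and with the optimal covertness constant.

We do not treat the unknown channels of [1, Theorem 2], and we do not obtain a single-letter formula for arbitrarily correlated noise.

## II. Notation

Hilbert spaces are finite-dimensional and logarithms are natural. We write $H$, $I$, and $D$ for von Neumann entropy, mutual information, and quantum relative entropy, and $h$ for binary entropy. We use their standard properties freely [14]. The uniform state of a classical register is $\pi$, and $\Phi$ is the state of two equal uniform keys. A sequence is *negligible* if it is $O(T^{-k})$ for every $k$.

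For invertible $\sigma$, let

$$\chi_2(\rho\|\sigma)=\operatorname{tr}(\rho^2\sigma^{-1})-1=\operatorname{tr}\big[(\rho-\sigma)\sigma^{-1}(\rho-\sigma)\big].$$

The quantity $1+\chi_2$ is multiplicative over tensor products. By Pinsker's inequality and [15],

$$\tfrac12\|\rho-\sigma\|_1^2\le D(\rho\|\sigma)\le\chi_2(\rho\|\sigma).\tag{3}$$

## III. Framework for covert and secret key generation

We use the known-channel model of [1]. Alice has a memoryless cq-channel $x\mapsto\rho_x^{BE}$, $x\in\{0,1\}$, with marginals $\sigma_x=\rho_x^B$ and $\omega_x=\rho_x^E$. As in [1], we assume **throughout** that

$$\omega_1\ne\omega_0,\qquad\operatorname{supp}\omega_1\subseteq\operatorname{supp}\omega_0.\tag{4}$$

After restricting Eve's space, $\omega_0$ is invertible. Put $\Delta=\omega_1-\omega_0$, $\omega_a=\omega_0+a\Delta$, and

$$\eta=\int_0^\infty\operatorname{tr}\big[\Delta(\omega_0+uI)^{-1}\Delta(\omega_0+uI)^{-1}\big]\,du.\tag{5}$$

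This is the Kubo–Mori $\chi^2$-divergence. It satisfies $0<\eta\le\chi_2(\omega_1\|\omega_0)$ and [3,7]

$$D(\omega_a\|\omega_0)=\tfrac12\eta a^2+O(a^3).\tag{6}$$

Alice and Bob have local randomness. They also share a uniform secret $R$ that fits in a bit string of $r$ nats. They use the channel $T$ times. Before, between, and after these uses, they may exchange public messages from fixed finite alphabets. Alice's inputs may depend on earlier messages, and Bob may store his outputs and measure them jointly.

The transcript is $W\in\mathcal W$, and Eve's $T$ outputs are $\mathbf E$. At the end, Alice and Bob output bit strings $K^X$ and $K^Y$ of $\ell$ nats. Both $\ell$ and $r$ are therefore multiples of $\log2$. An $(\epsilon,\delta,\mu)$-protocol satisfies:

- reliability: $\mathbb P(K^X\ne K^Y)\le\epsilon$;
- secrecy: $D(\rho^{K^XW\mathbf E}\|\pi\otimes\rho^{W\mathbf E})\le\delta$;
- covertness: $D(\rho^{W\mathbf E}\|\pi\otimes\omega_0^{\otimes T})\le\mu$.

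A throughput $\Theta$ is achievable if some sequence of protocols has $\epsilon_T,\delta_T,\mu_T\to0$, $\ell_T/\log T\to\infty$, and

$$\liminf_{T\to\infty}\frac{\ell_T-r_T}{\sqrt{T\mu_T}}\ge\Theta.$$

The capacity $C_{\rm qck}$ is the supremum of achievable throughputs.

The formal description in [1] lets only Bob speak. Our protocols obey that restriction, while our upper bound on $C_{\rm qck}$ does not need it. All results therefore hold in both versions of the model.

## IV. Covert and secret key generation with independent noise

A better measurement alone cannot produce $D(\sigma_1\|\sigma_0)$ in (2). Suppose that Alice's inputs $X_t$ are independent and that $Y$ is the outcome of any joint measurement by Bob. Then

$$I(\mathbf X;Y)\le\sum_t I\big(X_t;Y\,\big|\,(X_{t'})_{t'\ne t}\big).$$

Each term concerns a measurement of a single output. The information per pulse is therefore at most the measured relative entropy.

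Alice must instead correlate her pulses, for example by sending them in blocks of $n$. If the blocks are public, however, Eve also tests whole blocks, and the covertness cost grows exponentially with $n$.

We resolve this by arranging the channel uses in an array and taking the blocks to be parallel lines with a secret slope. Lines of different slopes share at most one position. Averaged over the slope, Eve's state is close to the state produced by independent pulses. The slope takes only $O(\log T)$ secret bits, which a short preliminary run generates.

**Theorem 1.** *Assume (4) and $\rho_0^{BE}=\sigma_0\otimes\omega_0$, with no further condition on $\rho_1^{BE}$. Then*

$$C_{\rm qck}=\sqrt{\frac2\eta}\;D(\sigma_1\|\sigma_0),\tag{7}$$

*where both sides may be infinite. Every smaller positive throughput is achievable with $r_T=0$ and two public messages, both from Bob.*

The proof is in Appendix A. The right side of (7) is the covert communication capacity with unlimited key [3,4]. For these channels, neither the secrecy requirement nor the lack of an initial key lowers the throughput.

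As an illustration, let $\rho_x^{BE}=\sigma_x\otimes\sigma_x$, where $\sigma_0$ and $\sigma_1$ are qubit states with Bloch vectors $(0,0,z)$ and $(b,0,z)$, with $0<z<1$ and $b>0$ small. The forward bounds of [1,7] give nothing. With $\lambda=\operatorname{artanh}(z)/z$, we have $\eta=\lambda b^2$ and $\chi_2=b^2/(1-z^2)$. Hence, as $b\to0$,

$$C_{\rm qck}=(1+o(1))\,b\sqrt{\lambda/2}.$$

By (3), a measurement along a unit vector $u$ gives

$$D(\tilde\sigma_1\|\tilde\sigma_0)\le\frac{b^2u_1^2}{1-z^2u_3^2}\le b^2.$$

The right side of (2) is therefore at most $b\sqrt{2(1-z^2)}$. Even with $\eta$ in place of $\chi_2$, it is at most $b\sqrt{2/\lambda}$. The capacity exceeds this last value by a factor approaching $\lambda/2$, which is unbounded as $z\to1$.

## V. Covert and secret key generation with correlated noise

The same protocol works whenever the part of Bob's noise that is correlated with Eve can be isolated. A *conditional expectation* is a unital completely positive map $\mathcal E$ from the operators on $B$ onto a unital $*$-subalgebra $\mathcal M$, such that $\mathcal E(AQA')=A\,\mathcal E(Q)A'$ for $A,A'\in\mathcal M$. Its adjoint $\mathcal E^*$ is a channel. We call $\mathcal E$ *screening* if

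$$(\mathcal E^*\otimes\mathrm{id}_E)(\rho_0^{BE})=\rho_0^{BE}.\tag{8}$$

**Theorem 2.** *Assume (4). Let $\mathcal E$ be screening. Let $\mathcal N_{E\to J}$ be any channel, and put $\rho_x^{BJ}=(\mathrm{id}\otimes\mathcal N)(\rho_x^{BE})$. Then*

$$\sqrt{\frac2\eta}\,D\big(\sigma_1\|\mathcal E^*(\sigma_1)\big)\le C_{\rm qck}\le\sqrt{\frac2\eta}\,\Big(D(\rho_1^{BJ}\|\rho_0^{BJ})-D(\rho_1^J\|\rho_0^J)\Big).\tag{9}$$

*Every positive throughput below the left side is achievable with $r_T=0$ and two public messages from Bob.*

Bob may first process each output, so the lower bound also applies to any processed channel. Taking the processing to be a basis measurement recovers (2) under its original hypothesis, with $\eta$ in place of $\chi_2$.

The bounds in (9) meet when the correlation comes from a classical state that Bob and Eve both observe, such as a common background level. Alice need not know this state.

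**Corollary 1.** *Assume (4). Let $B=CB'$, $E=C'E'$, and*

$$\rho_x^{BE}=\sum_cQ_x(c)\,|c\rangle\langle c|^C\otimes|c\rangle\langle c|^{C'}\otimes\rho_{x,c}^{B'E'},$$

*where every $\rho_{0,c}^{B'E'}$ is a product state. Then*

$$C_{\rm qck}=\sqrt{\frac2\eta}\,\sum_cQ_1(c)\,D(\rho_{1,c}^{B'}\|\rho_{0,c}^{B'}).$$

For other channels, the identity may be the only screening map. We then use a second protocol, in which a pre-shared key selects the transmission times and is afterwards recycled.

An *experiment* consists of a length $n$, a random input $\mathbf X\in\{0,1\}^n$, and a measurement of $B^n$ with a finite outcome $Y$. Let $\tau$ be the resulting state and $w$ the expected number of ones in $\mathbf X$. Define

$$g=I(\mathbf X;Y)-D\big(\tau^{YE^n}\|\tau^Y\otimes\omega_0^{\otimes n}\big),\qquad\Gamma=\sup_{w>0}\frac gw,\tag{10}$$

where the supremum is over experiments. A trivial measurement and (6) show that $\Gamma\ge0$. Call a protocol *open-loop* if only Bob speaks and Alice's inputs do not depend on his messages.

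**Theorem 3.** *Under (4), $C_{\rm qck}\ge\sqrt{2/\eta}\,\Gamma$. Moreover, $\sqrt{2/\eta}\,\Gamma$ is exactly the supremum of the throughputs of open-loop protocols with $\epsilon_T\ell_T\to0$.*

Although $\Gamma$ is a multi-letter quantity, each experiment gives a bound that depends continuously on the channel.

**Corollary 2.** *Assume (4).*

*(a) $\Gamma\ge D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)$. If $D(\rho_1^{BE}\|\rho_0^{BE})=D(\sigma_1\|\sigma_0)$, then*

$$C_{\rm qck}=\sqrt{2/\eta}\,\big(D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0)\big).$$

*(b) For fixed output spaces, $C_{\rm qck}$ is continuous in $(\rho_0^{BE},\rho_1^{BE})$ at every channel for which $\rho_0^{BE}$ is an invertible product state.*

Theorem 3 and Corollary 2 are proved in Appendix B. The throughput in (a) is that of [7], so Theorem 3 contains (1).

To see what (b) adds, take two output qubits with an invertible product $\rho_0^{BE}$ and $0<D(\sigma_1\|\sigma_0)<D(\omega_1\|\omega_0)$. Perturb $\rho_0^{BE}$ slightly so that the covariance matrix between Bob's and Eve's Pauli operators is invertible. The forward bounds give nothing, and no basis satisfies the hypothesis of (2). Nevertheless, the capacity remains close to the positive value (7) on this open set of channels.

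## Appendix A: Proof of Theorems 1 and 2

We construct Bob's block measurement, extract a key from independent blocks, and then hide the blocks from Eve. The converse follows. Three technical lemmas are deferred to Appendix C.

### 1. Preliminaries

The protocol that outputs $R$ shows that $C_{\rm qck}\ge0$. We may therefore fix a screening map $\mathcal E$ and numbers $0<\gamma<D(\sigma_1\|\mathcal E^*(\sigma_1))$ and $0<\zeta<1/5$.

The first lemma gives a test whose outcome is exactly uniform and independent of Eve when Alice is silent. Related composite testing problems are studied in [16].

**Lemma 1.** *For all large $n$, with $q=\lceil e^{n\gamma}\rceil$, there is a measurement $\{\Lambda_y\}_{y\in\mathbb Z_q}$ on $B^n$ with $\operatorname{tr}(\Lambda_0\sigma_1^{\otimes n})\ge1-\zeta$, such that the states*

$$\tau_x=\sum_y|y\rangle\langle y|\otimes\operatorname{tr}_{B^n}\big[(\Lambda_y\otimes I)(\rho_x^{BE})^{\otimes n}\big]$$

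*satisfy $\tau_0=\pi\otimes\omega_0^{\otimes n}$.*

*Proof.* Choose $\gamma'$ with $\gamma<\gamma'<D(\sigma_1\|\mathcal E^*(\sigma_1))$. The quantum Stein lemma [17] gives operators $0\preceq P\preceq I$ on $B^n$ such that

$$\operatorname{tr}(P\sigma_1^{\otimes n})\to1,\qquad\operatorname{tr}\big(P\,\mathcal E^*(\sigma_1)^{\otimes n}\big)\le e^{-n\gamma'}.$$

If the relative entropy is infinite, take $P$ to be the projector onto the kernel of the second state.

Let $G=\mathcal E^{\otimes n}(P)$. Let $\Pi\in\mathcal M^{\otimes n}$ be the spectral projector of $G$ for eigenvalues at most $1/q$. Since $I-\Pi\preceq qG$,

$$\operatorname{tr}\big((I-\Pi)\sigma_1^{\otimes n}\big)\le q\operatorname{tr}(G\sigma_1^{\otimes n})\le qe^{-n\gamma'}\to0.$$

The gentle measurement lemma gives $\|\Pi\sigma_1^{\otimes n}\Pi-\sigma_1^{\otimes n}\|_1\to0$. Define

$$\Lambda_0=\frac Iq+\Big(1-\frac1q\Big)\Pi(P-G)\Pi,\qquad\Lambda_y=\frac{I-\Lambda_0}{q-1}\quad(y\ne0).$$

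From $0\preceq\Pi G\Pi\preceq I/q$ we obtain $(1-1/q)\Pi P\Pi\preceq\Lambda_0\preceq I$. Hence these operators form a measurement, and $\operatorname{tr}(\Lambda_0\sigma_1^{\otimes n})\to1$.

Because $\Pi,G\in\mathcal M^{\otimes n}$, we have $\mathcal E^{\otimes n}(\Pi(P-G)\Pi)=0$. Thus $\mathcal E^{\otimes n}(\Lambda_y)=I/q$ for every $y$. By (8), replacing $\Lambda_y$ by $\mathcal E^{\otimes n}(\Lambda_y)$ does not change $\tau_0$. Therefore $\tau_0=\pi\otimes\omega_0^{\otimes n}$. ∎

Fix such an $n$, large enough that $\zeta\log q\ge1$. Constants below may depend on $n$, $\zeta$, the measurement, and the channel.

### 2. An auxiliary problem

Suppose that Alice and Bob agree on $N$ disjoint blocks of $n$ positions. Alice draws independent $U_j\sim\mathrm{Bernoulli}(\alpha)$ and sends $U_j$ in every position of block $j$. Call the block *active* if $U_j=1$. Eve's state on one block is

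$$\nu=(1-\alpha)\omega_0^{\otimes n}+\alpha\omega_1^{\otimes n}.$$

**Lemma 2.** *There is $\xi>0$ with the following property. If $\alpha\le1/2$, $N\alpha^2\le1$, and $v=N\alpha$ is large enough, then one message $W\in\mathbb Z_q^N$ from Bob yields keys of length at least $(1-5\zeta)v\log q-\log2$ with*

$$\big\|\rho^{K^XK^YW\mathbf E}-\Phi\otimes\pi\otimes\nu^{\otimes N}\big\|_1\le e^{-\xi v}.\tag{11}$$

*Proof.* Let $M_1$ be the largest power of two not exceeding $q^{(1-5\zeta)v}$, and let $M_2=\lfloor q^{\zeta v}\rfloor$. Draw $M_1M_2$ independent uniform codewords $\mathbf c(k_1,k_2)\in\mathbb Z_q^N$.

Bob measures each block as in Lemma 1 and obtains $\mathbf Y$. He draws $(K_1,K_2)$ uniformly, sets $K^Y=K_1$, and publishes

$$W=\mathbf Y+\mathbf c(K_1,K_2).$$

Alice looks for a unique index pair whose codeword agrees with $W$ on at least $(1-2\zeta)v$ active blocks. She outputs its first index, or a fixed value if there is no unique pair.

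*Reliability.* For the true codeword, the number of such agreements is binomial with mean between $(1-\zeta)v$ and $v$. By the Chernoff bound, it falls below the threshold with probability at most $e^{-\zeta^2v/2}$.

For any other index pair, the number $Z$ of agreements is $\mathrm{Binomial}(N,\alpha/q)$. Hence $\mathbb E\,q^Z\le e^v\le q^{\zeta v}$. By Markov's inequality, $Z$ reaches the threshold with probability at most $q^{-(1-3\zeta)v}$. Since $M_1M_2\le q^{(1-4\zeta)v}$, the expected error probability is at most $e^{-\zeta^2v/2}+q^{-\zeta v}$.

*Secrecy.* On one block, Bob's outcome and Eve's systems are in the state $\tau=(1-\alpha)\tau_0+\alpha\tau_1$. By Lemma 1,

$$\tau-\pi\otimes\nu=\alpha A,\qquad A=\tau_1-\pi\otimes\omega_1^{\otimes n}.$$

Since $\pi\otimes\nu\succeq\tau_0/2$, we get $\chi_2(\tau\|\pi\otimes\nu)\le b\alpha^2$, where $b=2\operatorname{tr}(A\tau_0^{-1}A)$.

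Let $\theta_{\mathbf c}$ be the state of $W\mathbf E$ when Bob uses the codeword $\mathbf c$. It is $\tau^{\otimes N}$ with its classical register shifted by $\mathbf c$. Its mean over uniform $\mathbf c$ is the shift-invariant state $\bar\theta=(\pi\otimes\nu)^{\otimes N}$. Therefore

$$\chi_2(\theta_{\mathbf c}\|\bar\theta)\le(1+b\alpha^2)^N\le e^b.$$

The differences $\theta_{\mathbf c(k_1,k_2)}-\bar\theta$ are independent with mean zero, so the cross terms in $\chi_2$ vanish in expectation. For each $k_1$,

$$\mathbb E\,\chi_2\Big(\frac1{M_2}\sum_{k_2}\theta_{\mathbf c(k_1,k_2)}\,\Big\|\,\bar\theta\Big)\le\frac{e^b}{M_2}.$$

By (3), $\mathbb E\|\rho^{K^YW\mathbf E}-\pi\otimes\bar\theta\|_1\le\sqrt{2e^b/M_2}$.

Replacing $K^X$ by a copy of $K^Y$ changes the joint state by at most twice the error probability in trace norm. The expectation of the left side of (11) is thus exponentially small in $v$. Some fixed codebook does at least as well. ∎

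### 3. Hiding the blocks

Index $nN$ positions by $\{0,\dots,n-1\}\times\mathbb Z_N$. For a slope $s\in\{0,\dots,S-1\}$, use as blocks the $N$ lines

$$\{(i,\,j+is):0\le i<n\},\qquad j\in\mathbb Z_N.$$

Let $\Omega_S$ be Eve's state in the auxiliary problem, averaged over a uniform slope.

**Lemma 3.** *If $nS\le N$, $N\alpha^2\le1$, and $\alpha$ is small enough, then*

$$D(\Omega_S\|\omega_0^{\otimes nN})\le nN\alpha^2\Big(\frac\eta2+O(\alpha)+O(1/S)\Big).$$

*Proof.* We apply Lemma 5 with $a=\alpha$. Let $m_k=\mathbb E(U_1-\alpha)^k$. Then $m_0=1$, $m_1=0$, and $|m_k|\le\alpha$ for $k\ge2$.

The moment of a set $F$ of positions is $m(F)=S^{-1}\sum_sm^{(s)}(F)$. Here $m^{(s)}(F)$ is the product of $m_{|F\cap\mathcal L|}$ over the lines $\mathcal L$ of slope $s$. The last term in Lemma 5 is therefore $S^{-2}\sum_{s,s'}Z_{ss'}$, where

$$Z_{ss'}=\sum_{F\ne\emptyset}\kappa^{|F|}m^{(s)}(F)\,m^{(s')}(F).$$

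For equal slopes, the sum factors over lines:

$$Z_{ss}\le\big(1+(1+\kappa)^n\alpha^2\big)^N-1=O(N\alpha^2).$$

Now let $s\ne s'$. If two lines with these slopes met in rows $i\ne i'$, then $N$ would divide $(i-i')(s-s')$. This is impossible, because that integer is nonzero and has absolute value less than $nS$.

Regard the $2N$ lines as vertices, and each position as an edge joining the two lines through it. This gives a simple $n$-regular bipartite graph. An edge set $F$ contributes to $Z_{ss'}$ only if no vertex has degree one in $F$. In that case, every connected component of $F$ has at least four vertices.

The absolute value of the contribution of $F$ is at most $\kappa^{|F|}\alpha^{k(F)}$, where $k(F)$ counts the vertices touched by $F$. This weight is multiplicative over components. Hence $Z_{ss'}\le e^\Sigma-1$, where $\Sigma$ is the total weight of connected edge sets with at least four vertices.

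A connected set of $k$ vertices is covered by a walk of $2k-2$ steps around a spanning tree. There are thus at most $2Nn^{2k}$ such sets, and each spans at most $nk$ edges. It follows that

$$\Sigma\le2N\sum_{k\ge4}\big(n^2(1+\kappa)^n\alpha\big)^k=O(N\alpha^4).$$

Consequently $S^{-2}\sum_{s,s'}Z_{ss'}\le O(N\alpha^2/S)+O(N\alpha^4)$. Lemma 5 and (6) complete the proof. ∎

### 4. Proof of the lower bound in Theorem 2

Set

$$\alpha=T^{-2/3},\quad N_1=\lceil T^{5/6}\rceil,\quad N_2=\Big\lfloor\frac{T-2}n\Big\rfloor-N_1,\quad S=2^{\lfloor(\log_2T)/2\rfloor}.$$

The protocol has two stages.

1. Alice and Bob run Lemma 2 on $N_1$ publicly known blocks. This gives keys of length of order $T^{1/6}$. Each party keeps the first $\log_2S$ bits as a slope.
2. They run Lemma 2 on $nN_2$ fresh positions, each using the lines of his or her own slope. The resulting keys are the output.

Alice sends $0$ in the unused positions.

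By (11), the state after the first stage is within negligible distance of one in which the slopes are equal, uniform, and independent of the first message and of Eve's systems. The second stage is a quantum channel acting on the two slope registers, so it does not increase this distance. For each common slope, (11) applies to the second stage.

Averaging over the slope, the final state is within negligible distance of $\Phi\otimes\pi^W\otimes\Omega$. Here $\Omega$ is the tensor product of $\nu^{\otimes N_1}$, of $\Omega_S$, and of copies of $\omega_0$.

Apply Lemma 3 with one slope to the first stage and with $S$ slopes to the second:

$$D(\Omega\|\omega_0^{\otimes T})\le O(N_1\alpha^2)+nN_2\alpha^2\Big(\frac\eta2+o(1)\Big)=\Big(\frac\eta2+o(1)\Big)T^{-1/3}.$$

By Lemma 7, $\epsilon_T$ and $\delta_T$ are negligible, and we may take $\mu_T=(\eta/2+o(1))T^{-1/3}$. We also have $r_T=0$ and $\ell_T\ge(1-5\zeta-o(1))\gamma T^{1/3}$. The throughput $(1-5\zeta)\gamma\sqrt{2/\eta}$ is therefore achievable. Let $\zeta\to0$ and $\gamma\to D(\sigma_1\|\mathcal E^*(\sigma_1))$. ∎

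### 5. Proof of the upper bound in Theorem 2

Let $d=D(\rho_1^{BJ}\|\rho_0^{BJ})-D(\rho_1^J\|\rho_0^J)$. We may assume that $d$ is finite. The next lemma puts no limit on the size of the pre-shared key.

**Lemma 4.** *Consider a protocol with $\epsilon\le1/2$ and $\ell>r$, in which Alice sends $w$ ones on average. Then*

$$(1-\epsilon)(\ell-r)\le wd+\delta+2h(\epsilon).$$

*Proof.* Apply $\mathcal N$ to each of Eve's outputs as it is produced. Let $A$ be Alice's local randomness, drawn at the start. At any time, let $Q$ be Bob's memory, and let $Z$ consist of $R$, the transcript so far, and the systems $J_t$ so far. We track $I(A;Q|Z)$, which is initially zero.

Local operations controlled by the classical part of $Z$ do not increase this quantity. Neither does publishing a message $F$. For Bob's messages this follows from $I(A;Q|ZF)\le I(A;QF|Z)$, and Alice's case is symmetric.

At channel use $t$, the input $X_t$ is a function of $A$ and the classical part of $Z$. We have

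$$I(A;QB_t|ZJ_t)=I(A;Q|ZJ_t)+I(A;B_t|QZJ_t).$$

The first term is at most $I(AJ_t;Q|Z)\le I(A;Q|Z)$, because Alice could prepare $J_t$ locally. Given $X_t$, the pair $B_tJ_t$ is independent of all earlier systems. By strong subadditivity, the second term is therefore at most

$$H(B_t|J_t)-H(B_t|J_tX_t)=I(X_t;B_t|J_t).$$

With $a=\mathbb P(X_t=1)$ and $\rho_a=(1-a)\rho_0+a\rho_1$, data processing gives

$$I(X_t;B_t|J_t)=ad-\big[D(\rho_a^{BJ}\|\rho_0^{BJ})-D(\rho_a^J\|\rho_0^J)\big]\le ad.$$

Summing over $t$ and writing $V=W\mathbf J$, we obtain

$$I(K^X;K^Y|VR)\le wd.\tag{12}$$

Let $G$ be the indicator of $K^X\ne K^Y$, and let $p=\mathbb P(G=1)\le\epsilon$. Secrecy gives $H(K^X|VG)\ge\ell-\delta-h(p)$. Since $H(K^X|V,G=1)\le\ell$,

$$(1-p)\,H(K^X|V,G=0)\ge(1-p)\ell-\delta-h(p).$$

Conditioning on the classical variable $R$ lowers the entropy on the left by at most $r$. When $G=0$ the two keys are equal, so

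$$I(K^X;K^Y|VRG)\ge(1-p)(\ell-r)-\delta-h(p).$$

The left side is at most $I(K^X;K^Y|VR)+h(p)$. Combining this with (12) proves the lemma. ∎

If $\ell_T>r_T$, then $\ell_T-r_T\ge\log2$, so $\delta_T+2h(\epsilon_T)=o(\ell_T-r_T)$. Lemmas 4 and 6 give

$$\ell_T-r_T\le(1+o(1))\,d\sqrt{2T\mu_T/\eta}.$$

The same inequality is trivial if $\ell_T\le r_T$. This proves the upper bound in (9). ∎

### 6. Proof of Theorem 1 and Corollary 1

If $\rho_0^{BE}=\sigma_0\otimes\omega_0$, then $\mathcal E(A)=\operatorname{tr}(\sigma_0A)I$ is screening and $\mathcal E^*(\sigma_1)=\sigma_0$. With $J$ trivial, both sides of (9) equal the right side of (7).

For Corollary 1, take $J=C'$ and

$$\mathcal E(A)=\sum_c\operatorname{tr}\big[(|c\rangle\langle c|\otimes\rho_{0,c}^{B'})A\big]\;|c\rangle\langle c|\otimes I.$$

The adjoint measures $C$ and replaces $B'$ by $\rho_{0,c}^{B'}$, so (8) holds. Relative entropy decomposes over the classical variable $c$, and both sides of (9) take the stated value. ∎

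## Appendix B: Proof of Theorem 3

### 1. Achievability

We use two known results.

*Source coding with side information* [18]. For $N$ independent copies of a finite pair $(\mathbf X,Y)$ and any $\zeta>0$, there is a binary encoding of $Y^N$ with length at most $N(H(Y|\mathbf X)+\zeta)+O(1)$. From this encoding and $\mathbf X^N$, one recovers $Y^N$ with error probability exponentially small in $N$.

*Privacy amplification* [19, Lemma 6 and Theorem 8]. Let $V$ be classical, let $\Omega$ be an invertible state, and let $0<s\le1$. A uniformly random function $f$ into a set of size $e^\ell$ satisfies

$$\mathbb E\big\|\rho^{f(V)E}-\pi\otimes\rho^E\big\|_1\le2\exp\Big[\frac s{1+s}\Big(\ell+\widetilde D_{1+s}(\rho^{VE}\|I\otimes\Omega)\Big)\Big].\tag{13}$$

Here $\widetilde D_{1+s}$ is the sandwiched Rényi divergence. It is additive over tensor products and tends to $D$ as $s\to0$.

The case $\Gamma=0$ is trivial. Otherwise, fix an experiment with $g>0$, and fix $0<\zeta<g/3$. Use $N=\lfloor T^{1/3}\rfloor$ frames of length $L=\lfloor(T-1)/N\rfloor$.

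The first part $R_1\in\mathcal R_1$ of the shared key specifies, independently for each frame, a uniform injection of $\{1,\dots,n\}$ into the frame. Alice sends an independent copy of $\mathbf X$ in these positions and $0$ elsewhere. Bob measures these positions and obtains $Y^N$.

Bob publishes the encoding of $Y^N$, encrypted with a one-time pad $R_2$ that forms the rest of the shared key. Alice recovers $Y^N$. Both parties output $f(R_1,Y^N)$. The message $W$ is exactly uniform and independent of $R_1Y^N\mathbf E$.

*Secrecy.* For each value of $R_1$, the state of $Y^N\mathbf E$ is $(\tau^{YE^n})^{\otimes N}$ tensored with copies of $\omega_0$, up to a permutation of Eve's systems. With $V=(R_1,Y^N)$, this gives

$$\widetilde D_{1+s}(\rho^{V\mathbf E}\|I\otimes\omega_0^{\otimes T})=-\log|\mathcal R_1|+N\,\widetilde D_{1+s}(\tau^{YE^n}\|I\otimes\omega_0^{\otimes n}).$$

As $s\to0$, the last divergence tends to $-g-H(Y|\mathbf X)$. Fix $s$ so that it is within $\zeta$ of this limit. Take $\ell_T$ to be the largest multiple of $\log2$ not exceeding

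$$\log|\mathcal R_1|+N\big(g+H(Y|\mathbf X)-2\zeta\big).$$

By (13) and the reliability of the source code, some fixed $f$ brings the final state within negligible distance of $\Phi\otimes\pi^W\otimes\rho^{\mathbf E}$. The net key length satisfies

$$\ell_T-r_T\ge N(g-3\zeta)-O(1).$$

*Covertness.* In one frame, each position carries a one with probability $a=w/L\le n/L$. Any $k$ given positions all carry ones with probability at most $(n/L)^k$. The moments in Lemma 5 therefore obey

$$|m(F)|\le\mathbb E\prod_{t\in F}(X_t+a)\le(2n/L)^{|F|}.$$

The last term in Lemma 5 is at most $\sum_{k\ge2}(4\kappa n^2/L)^k=O(L^{-2})$. The frames are independent, so (6) and Lemma 7 allow

$$\mu_T=(1+o(1))\frac{N\eta w^2}{2L},$$

with negligible $\epsilon_T$ and $\delta_T$. The throughput is at least $\sqrt{2/\eta}\,(g-3\zeta)/w$. The protocol is open-loop and has $\epsilon_T\ell_T\to0$. Let $\zeta\to0$ and optimize over experiments. ∎

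### 2. Converse for open-loop protocols

Assume $\Gamma<\infty$. For each value of $R$, an open-loop protocol defines an experiment of length $T$ with outcome $Y=(K^Y,W)$. Every experiment satisfies $g\le\Gamma w$, including those with $w=0$.

Average over $R$, and let $w$ now denote the overall mean number of ones. Then

$$
\begin{aligned}
\Gamma w&\ge H(Y|\mathbf ER)-H(Y|\mathbf XR)-I(R;\mathbf E)-D(\rho^{\mathbf E}\|\omega_0^{\otimes T})\\
&\ge H(Y|\mathbf E)-r-H(Y|\mathbf XR)-D(\rho^{\mathbf E}\|\omega_0^{\otimes T}).
\end{aligned}
$$

The second line uses $H(Y|\mathbf ER)-I(R;\mathbf E)=H(YR|\mathbf E)-H(R)$.

Put $\phi=h(\epsilon)+\epsilon\ell$, with $\epsilon\le1/2$. Covertness gives

$$H(W|\mathbf E)-D(\rho^{\mathbf E}\|\omega_0^{\otimes T})\ge\log|\mathcal W|-\mu.$$

Secrecy and Fano's inequality give $H(K^Y|W\mathbf E)\ge\ell-\delta-\phi$. Alice's randomness $A$ is independent of $Y$ given $(\mathbf X,R)$, and $(A,R,W)$ determines $K^X$. Hence $H(Y|\mathbf XR)\le\log|\mathcal W|+\phi$.

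Together these inequalities give $\ell-r\le\Gamma w+\mu+\delta+2\phi$. The last three terms vanish by assumption. We conclude with Lemma 6, as in Appendix A.5. ∎

### 3. Proof of Corollary 2

(a) Since $\Gamma\ge0$, we may assume $\sigma_1\ne\sigma_0$ for the first claim. For $0<p<1$, let $I_p$ be Bob's Holevo information for a Bernoulli$(p)$ input. The cost-constrained cq coding theorem [10,14] gives codes of length $n$, mean weight $w\le pn$, rate tending to $I_p$, and vanishing error probability.

Let $\mathbf X$ encode a uniform message and let $Y$ be the decoded message. Fano's inequality gives $I(\mathbf X;Y)\ge nI_p-o(n)$ and $H(Y|\mathbf X)=o(n)$. Moreover,

$$
\begin{aligned}
D(\tau^{YE^n}\|\tau^Y\otimes\omega_0^{\otimes n})&\le I(\mathbf X;E^n)+H(Y|\mathbf X)+D(\tau^{E^n}\|\omega_0^{\otimes n})\\
&=wD(\omega_1\|\omega_0)+o(n).
\end{aligned}
$$

Thus $\Gamma\ge I_p/p-D(\omega_1\|\omega_0)$. Since $I_p/p\ge D(\sigma_1\|(1-p)\sigma_0+p\sigma_1)$, letting $p\to0$ proves the first claim. The second follows from Theorem 3 and from (9) with $J=E$.

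(b) With $J$ trivial, (9) bounds the capacity of every channel by $\sqrt{2/\eta}\,D(\sigma_1\|\sigma_0)$. This expression is continuous at the given channel, where it equals the capacity. This proves upper semicontinuity.

For lower semicontinuity, we may assume $\sigma_1\ne\sigma_0$. At the given channel, take the measurement of Lemma 1 and the input $\mathbf X=(U,\dots,U)$ with $U\sim\mathrm{Bernoulli}(p)$. Then $w=np$ and

$$
\begin{aligned}
g&=pD(\tau_1^Y\|\pi)-D\big((1-p)\tau_0+p\tau_1\|\tau_0\big)\\
&\ge p\big((1-\zeta)n\gamma-\log2\big)-p^2\chi_2(\tau_1\|\tau_0).
\end{aligned}
$$

Choosing $\gamma$ and $\zeta$, then $n$, and then $p$, we obtain a fixed experiment whose ratio $g/w$ is arbitrarily close to $D(\sigma_1\|\sigma_0)$. For this experiment, $\sqrt{2/\eta}\,g/w$ is continuous in the channel, because $\omega_0$ is invertible. Theorem 3 now gives lower semicontinuity. ∎

## Appendix C: Technical lemmas

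The first lemma is a quantum form of the usual second-moment bound for mixtures.

**Lemma 5.** *Let $\mathbf X\in\{0,1\}^L$ be random, with $\mathbb P(X_t=1)=a\le1/2$ for every $t$. Put*

$$\Omega=\mathbb E\bigotimes_t\omega_{X_t},\qquad m(F)=\mathbb E\prod_{t\in F}(X_t-a),\qquad\kappa=2\chi_2(\omega_1\|\omega_0).$$

*Then*

$$D(\Omega\|\omega_0^{\otimes L})\le L\,D(\omega_a\|\omega_0)+\sum_{|F|\ge2}\kappa^{|F|}m(F)^2.$$

*Proof.* Every single-system marginal of $\Omega$ is $\omega_a$, so

$$D(\Omega\|\omega_0^{\otimes L})=L\,D(\omega_a\|\omega_0)+D(\Omega\|\omega_a^{\otimes L}).$$

Expanding $\omega_{X_t}=\omega_a+(X_t-a)\Delta$ gives $\Omega=\sum_Fm(F)\,\Delta^{\otimes F}\otimes\omega_a^{\otimes F^c}$. Since $\operatorname{tr}\Delta=0$, the cross terms between distinct sets vanish in $\chi_2$. Therefore

$$\chi_2(\Omega\|\omega_a^{\otimes L})=\sum_{F\ne\emptyset}m(F)^2\big(\operatorname{tr}\Delta\omega_a^{-1}\Delta\big)^{|F|}.$$

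Singletons have $m(F)=0$, and $\omega_a\succeq\omega_0/2$ bounds the trace by $\kappa$. Now apply (3). ∎

**Lemma 6.** *If $\mu_T\to0$, the mean number $w$ of ones sent by Alice satisfies $w\le(1+o(1))\sqrt{2T\mu_T/\eta}$.*

*Proof.* Eve's marginal at time $t$ is $\omega_{a_t}$, where $a_t=\mathbb P(X_t=1)$. This holds for adaptive inputs as well. Data processing, subadditivity of entropy, and convexity give

$$\mu_T\ge D(\rho^{\mathbf E}\|\omega_0^{\otimes T})\ge\sum_tD(\omega_{a_t}\|\omega_0)\ge T\,D(\omega_{w/T}\|\omega_0).$$

By (3) and $\Delta\ne0$, we have $w/T\to0$. The claim follows from (6). ∎

**Lemma 7.** *Suppose that $\ell_T+\log|\mathcal W|=O(T)$ and that $\|\rho^{K^XK^YW\mathbf E}-\Phi\otimes\pi\otimes\Omega\|_1$ is negligible. Then the error probability and the secrecy divergence are negligible. The covertness divergence differs from $D(\Omega\|\omega_0^{\otimes T})$ by a negligible amount.*

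*Proof.* The error probability is at most the trace-norm distance. The secrecy and covertness divergences equal, respectively,

$$\ell_T-H(K^XW\mathbf E)+H(W\mathbf E)$$

and

$$\log|\mathcal W|-H(W\mathbf E)-\operatorname{tr}(\rho^{\mathbf E}\log\omega_0^{\otimes T}).$$

On the ideal state, they take the values $0$ and $D(\Omega\|\omega_0^{\otimes T})$. By Fannes' inequality, two states in dimension $k$ at trace-norm distance $u\le1/e$ have entropies within $u\log(k/u)$. Here $\log k=O(T)$, and $\log\omega_0^{\otimes T}$ has operator norm $O(T)$. All the differences are therefore negligible. ∎
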